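# Scale drift destroys generalization in undercomplete nonlinear autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch stochastic gradient descent (SGD) moves undercomplete linear autoencoders towards large decoder weights, through solutions that all compute the same function. We determine where this drift leads when the encoder is nonlinear and the training set is finite. Take a sufficiently wide encoder of any depth, a linear decoder, and a standard Gaussian initialization. We prove that small-stepsize SGD first reaches the global minimum found by gradient flow. It then remains among global minima while its test loss diverges like $\sqrt\tau$ in the slow time $\tau$. The decoder grows like $\tau^{1/4}$, and the encoder converges to a function that vanishes on the training set but almost nowhere else. This conclusion extends beyond lazy training: for encoders above a data-dependent width, almost every regular global minimum leads either to the same collapse or to degeneration of the encoder. For shallow encoders with a skip connection and high-dimensional data, we exclude degeneration at every width. Minibatch noise alone can therefore undo generalization without changing the training loss.

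**Keywords:** stochastic gradient descent, parameter symmetries, autoencoders, generalization

## 1. Introduction

Does the slow motion of SGD along a symmetry of the loss change what a network has learned? Minibatch noise makes the conserved charges of gradient flow drift (Kunin et al., 2021), often to an equilibrium where the noise in adjacent layers balances (Ziyin et al., 2024). Pashakhanloo and Zavatone-Veth (2026) found that undercomplete linear autoencoders have no such equilibrium: the decoder grows while the function stays fixed. They left open why nonlinear autoencoders seem to drift in the same direction. We identify the geometric reason for overparameterized smooth encoders, and we find the endpoint of the drift. The function turns out to be preserved only on the training set. Our main result (Theorem 4) is that, from a standard initialization, the output of a wide deep autoencoder diverges at almost every input while its training loss stays optimal.

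## 2. Expressive encoders have no gradient noise

We fix training points $x_1,\dots,x_n\in\mathbb R^d$, collected in $X\in\mathbb R^{d\times n}$, and study
$$f(x)=Wh_\varphi(x),\qquad h_\varphi(x)=U\psi_\omega(x)\in\mathbb R^k,\qquad k<d .$$
The encoder parameters are $\varphi=(U,\omega)\in\mathbb R^p$, and $\theta=(W,\varphi)$. The features are smooth in $\omega$, and $h_\varphi(x)$ and $\partial_\varphi h_\varphi(x)$ are $O(1+|x|)$ locally uniformly in $\varphi$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm.

The training loss is $L=\frac1n\sum_iL_i$, with $L_i=\frac12|f(x_i)-x_i|^2$. The test loss is $R=\frac12\mathbb E_x|f(x)-x|^2$, for any test distribution with a density and a finite second moment. SGD uses stepsize $\eta$ and minibatches of $B$ indices drawn independently and uniformly.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=XX^\top/n$, and let the rows of $P$ be its top $k$ orthonormal eigenvectors. Put $z_i=Px_i$, $Z=PX$ and $r_i=P^\top z_i-x_i$. We assume
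$$\lambda_k>\lambda_{k+1},\qquad C:=\frac1n\sum_i|r_i|^2z_iz_i^\top\succ0, \tag{1}$$
and write $c_-\le c_+$ for the extreme eigenvalues of $C$. Condition (1) holds almost surely for $n>k$ independent samples from a density.

Let $H(\varphi)\in\mathbb R^{k\times n}$ be the matrix of training codes $h_\varphi(x_i)$, and let $J=dH(\varphi)$. We call $\varphi$ *regular* if $J$ is onto, that is, if the encoder's tangent kernel $JJ^*$ is invertible.

**Lemma 1.** *At a critical point of $L$ with regular $\varphi$, we have $\nabla_\varphi L_i=0$ for every $i$. This holds for any differentiable decoder and loss.*

*Proof.* We have $\nabla_\varphi L=J^*Y$, where the $i$-th column of $Y$ is $n^{-1}\partial L_i/\partial h$. Since $J^*$ is injective, $Y=0$. ∎

The "projection-type" solutions proposed by Pashakhanloo and Zavatone-Veth (2026) are thus the only critical points available to a regular encoder.

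The regular global minima form the manifold
$$\Gamma=\{(P^\top A,\varphi):\ A\in\mathrm{GL}(k),\ \varphi\text{ regular},\ H(\varphi)=A^{-1}Z\}.$$
On $\Gamma$, the kernel of $\nabla^2L$ is the tangent space, and every $\nabla L_i$ is normal (App. A). Let $N=\frac1n\sum_i\nabla L_i\otimes\nabla L_i$. Let $\Xi$ be the solution, supported on the normal space, of
$$\nabla^2L\,\Xi+\Xi\,\nabla^2L=N. \tag{2}$$
The *slow flow* on $\Gamma$ is defined by
$$\langle v,\dot\theta\rangle=-\tfrac12\mathbb E\,d^3L[v,\xi,\xi]\quad\text{for all tangent }v,\qquad \xi\sim\mathcal N(0,\Xi). \tag{3}$$

We use the following case of Theorem 4.6 of Li, Wang and Arora (2022), which builds on Katzenberger (1991). Suppose gradient flow from $\theta_{\rm in}$ converges to $\theta(0)\in\Gamma$, and the solution of (3) exists for all $\tau\ge0$. Then the SGD iterates started at $\theta_{\rm in}$ satisfy, for each $\tau>0$,
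$$\theta_{\lfloor B\tau/\eta^2\rfloor}\longrightarrow\theta(\tau)\quad\text{in probability as }\eta\downarrow0. \tag{4}$$

Put $S=W^\top W=A^\top A$ and $Q=S-UU^\top$. Along the slow flow,
$$\dot Q=A^{-1}CA^{-\top}\succ0 \tag{5}$$
(App. A). The linear drift law therefore holds exactly for nonlinear encoders. It does not form a closed system, because the hidden weights also move.

## 3. The drift ends at infinity

The noisy decoder continually moves the codes that the encoder must fit. A nonlinear encoder rectifies these fluctuations into a drift of its own. A direct estimate bounds the speed of that drift by $O(1/\tau)$, which would allow the encoder to wander forever. A cancellation in (2) improves the bound to an integrable one, giving the following dichotomy (App. B).

**Theorem 2.** *Every maximal solution $\theta(\tau)$, $0\le\tau<\tau_{\max}$, of the slow flow does exactly one of the following.*

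*(a) It degenerates: $\varphi(\tau)$ eventually leaves every compact set of regular parameters.*

*(b) It exists for all time, and $\varphi(\tau)=\varphi_\infty+O(\tau^{-1/4})$ for a regular $\varphi_\infty$ with $h_{\varphi_\infty}(x_i)=0$ for all $i$. Moreover,*
$$\big(\sqrt{2c_-\tau}-O(1)\big)I\preceq S(\tau)\preceq\big(\sqrt{2c_+\tau}+O(1)\big)I,$$
$$f_\tau(x)=W(\tau)h_{\varphi_\infty}(x)+O(1+|x|).$$
*The sharpness $\|\nabla^2L\|$ is of order $\sqrt\tau$, and*
$$\sqrt{\tfrac{c_-}2}\;\mathbb E_x|h_{\varphi_\infty}(x)|^2\le\liminf_{\tau\to\infty}\frac{R}{\sqrt\tau}\le\limsup_{\tau\to\infty}\frac R{\sqrt\tau}\le\sqrt{\tfrac{c_+}2}\;\mathbb E_x|h_{\varphi_\infty}(x)|^2 .$$

On the training set, the encoder shrinks just enough to offset the growing decoder. Elsewhere, the decoder amplifies whatever the encoder leaves behind.

We say that a trajectory *collapses* if (b) holds and $h_{\varphi_\infty}(x)\ne0$ for Lebesgue-almost every $x$. In that case $|f_\tau(x)|\asymp\tau^{1/4}$ almost everywhere, and $R\asymp\sqrt\tau$.

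## 4. Generalization collapses

We now consider multilayer encoders
$$\chi_0(x)=x,\qquad\chi_l=\sigma(V_l\chi_{l-1}+b_l),\qquad\psi_\omega=\chi_D .$$
The activation $\sigma$ is real-analytic and not a polynomial, with $\sigma'$ and $\sigma''$ bounded. Examples are tanh, softplus, GELU and SiLU. "Almost every" refers to volume on $\Gamma$, or equivalently to Lebesgue measure on the initializations that gradient flow carries to $\Gamma$.

**Theorem 3.** *There is $m_0$, depending only on $X$ and $k$, such that for every multilayer encoder whose hidden widths are all at least $m_0$, almost every slow trajectory either degenerates or collapses.*

The theorem (App. C) places no restriction on the depth, the size of the weights, or the features already learned. For standard initializations, we can also exclude degeneration (App. D).

**Theorem 4.** *Let the training points be distinct, and let the encoder have $D\ge1$ hidden layers of width $m$. Draw all weights independently from $\mathcal N(0,1/\text{fan-in})$ and the hidden biases from $\mathcal N(0,1)$. With probability tending to one as $m\to\infty$, gradient flow converges to a global minimum in $\Gamma$, and the slow trajectory from that minimum collapses.*

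*For such an initialization, every batch size $B$ and every $M>0$, there is $\tau$ such that SGD at step $t=\lfloor B\tau/\eta^2\rfloor$ satisfies*
$$\lim_{\eta\downarrow0}\mathbb P\big(L(\theta_t)\le\min L+1/M\ \text{ and }\ R(\theta_t)\ge M\big)=1 .$$

With one hidden layer, the amplified component is explicit. Let $\psi$ denote the initial features, and let $\Psi=[\psi(x_1),\dots,\psi(x_n)]$. We show in App. D that, uniformly in $\tau$,
$$f_\tau(x)=P^\top Z\Psi^+\psi(x)+W(\tau)\Big[U_{\rm in}(I-\Psi\Psi^+)\psi(x)+O_{\mathbb P}\big(m^{-1/2}(1+|x|)\big)\Big]. \tag{6}$$
The first term is the minimum-norm interpolant of the PCA reconstructions. The bracket converges in law to $\mathcal N(0,v(x)I_k)$, where $v$ is the posterior variance of the limiting Gaussian process given the training inputs. Since $v>0$ off the training set, the effect persists at large width.

A skip connection excludes degeneration from every minimum, at every width (App. E).

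**Theorem 5.** *Let $h_\varphi(x)=U_1x+U_2\sigma(Vx+b)$, with any number $m\ge0$ of hidden units and with $\sigma$ smooth and $\sigma,\sigma',\sigma''$ bounded. Suppose $n<d$ and the training points are linearly independent. Then every global minimum lies in $\Gamma$, no slow trajectory degenerates, and almost every slow trajectory collapses.*

The case $m=0$ is the linear autoencoder. There $f_\tau(x)=P^\top Px+W(\tau)U_{\rm in}(I-XX^+)x$. SGD therefore ruins the empirical PCA solution however small the residue $U_{\rm in}(I-XX^+)\neq0$ of the initialization is.

## 5. Discussion

The slow dynamics of SGD are usually studied as a source of regularization. Label noise reduces the trace of the Hessian and can improve generalization (Blanc et al., 2020; Li et al., 2022), and weight decay produces grokking by reducing the norm along the manifold of minima (Boursier et al., 2025). Noise can also select sharp minima in deep linear networks (Xu et al., 2026). The noise created by a bottleneck drives norm, sharpness and test loss to infinity together.

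Late loss of generalization has been proved under weight decay (Lyu et al., 2024) and for constructed nonsmooth convex problems (Vansover-Hager et al., 2025). It has also been observed in long training runs (Prakash and Martin, 2025), though we do not claim that those experiments have the cause studied here. To our knowledge, Theorem 4 is the first proof that minibatch noise alone produces such a collapse in deep nonlinear networks from a standard initialization.

The proofs of Theorems 2 and 3 use the reconstruction loss only through (A.2) below and $C\succ0$. Their statements about weights and outputs therefore hold for any smooth losses $\ell_i(f(x_i))$, along an orbit of local minima with these two properties, where $r_i=\nabla\ell_i$.

Our results take $\eta\downarrow0$ before $\tau\to\infty$. Extrapolating to the stability boundary $S\sim1/\eta$ suggests a test loss of order $1/\eta$ at fixed stepsize, but we have not proved this. We also leave open ReLU encoders, trainable nonlinear decoders, and whether degeneration can have positive probability in Theorem 3.

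## Appendix A. Geometry of the solution manifold

### A.1 The Hessian

Write $L(\theta)=\mathcal L(W,H(\varphi))$, where $\mathcal L(W,H)=\frac1{2n}|WH-X|^2$. By the spectral gap, the global minima of $\mathcal L$ are the pairs $(P^\top A,A^{-1}Z)$ (Baldi and Hornik, 1989).

Let $\mathcal D$ be the Hessian of $\mathcal L$ at $(P^\top,Z)$, with blocks $\mathcal D_{ww},\mathcal D_{wu},\mathcal D_{uw},\mathcal D_{uu}$. Decompose a perturbation $(w,u)$ as
$$w=\Theta+P^\top\alpha,\qquad P\Theta=0,\qquad u=u_0-\alpha Z .$$
Put $X_\perp=X-P^\top Z$. Using $X_\perp Z^\top=0$, we find
$$n\,\mathcal D[(w,u)]=|P^\top u+wZ|^2-2\langle X_\perp,wu\rangle=|u_0-\Theta^\top X_\perp|^2+|\Theta Z|^2-|\Theta^\top X_\perp|^2 . \tag{A.1}$$
The last two terms together are at least $n(\lambda_k-\lambda_{k+1})|\Theta|^2$. Hence
$$\mathcal D[(w,u)]\asymp|\Theta|^2+|u_0|^2 . \tag{A.2}$$
In particular, $\mathcal D_{uu}\succ0$, and the kernel of $\mathcal D$ consists exactly of the symmetry directions $(P^\top\alpha,-\alpha Z)$.

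The map $(W,\varphi)\mapsto(W,H(\varphi))$ is a submersion at regular points. So $\Gamma$ is a manifold, and
$$T_\theta\Gamma=\ker\nabla^2L=\{(Wa,v_\varphi):\ a\in\mathbb R^{k\times k},\ Jv_\varphi=-aH\}.$$
By Lemma 1, $\nabla L_i=(r_iz_i^\top A^{-\top},0)$. This vector is normal to $\Gamma$ because $Pr_i=0$.

The limit map of gradient flow is $C^2$ on the open basin of $\Gamma$, and its differential on $\Gamma$ is the tangent projection (Falconer, 1983; Li et al., 2022, Lemma 4.3). It is invariant under the flow, so it is a submersion on the whole basin. Preimages of null sets of $\Gamma$ are therefore Lebesgue-null.

### A.2 The slow vector field

Let $\xi=(\xi_W,\xi_\varphi)\sim\mathcal N(0,\Xi)$ and $\xi_H=J\xi_\varphi$. Since $\xi$ is normal, $\xi_\varphi=J^+\xi_H$. Define
$$w=\xi_WA^{-1},\qquad u=A\xi_H,\qquad(\gamma_w,\gamma)=\mathcal D(w,u),$$
$$g_W=\gamma_wA^{-\top},\qquad g_H=A^\top\gamma .$$
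By the symmetry of $\mathcal L$, we have $\nabla^2\mathcal L\,(\xi_W,\xi_H)=(g_W,g_H)$ and $\nabla^2L\,\xi=(g_W,J^*g_H)$.

The symmetry also gives $d\mathcal L[(Wa,-aH)]=0$ at every $(W,H)$. Differentiating twice along $\nu=(\xi_W,\xi_H)$ yields
$$d^3\mathcal L[(Wa,-aH),\nu,\nu]=-2\langle g_W,\xi_Wa\rangle+2\langle g_H,a\xi_H\rangle .$$
We now apply the chain rule to (3). The terms containing $d\mathcal L$ or $\nabla^2\mathcal L\,(Wa,-aH)$ vanish on $\Gamma$. For a tangent vector $v=(Wa,v_\varphi)$, what remains is
$$\langle v,\dot\theta\rangle=\mathbb E\langle g_W,\xi_Wa\rangle-\mathbb E\big\langle g_H,\ a\xi_H+d^2H[v_\varphi,J^+\xi_H]\big\rangle . \tag{A.3}$$

To obtain (5), take $a$ symmetric and let $\mathfrak a(W,U,\omega)=(Wa,-aU,0)$, which is a symmetric operator. Differentiating $dL[\mathfrak a\theta]=0$ twice, and using (3) and (2), we get
$$\tfrac12\operatorname{tr}(a\dot Q)=\langle\mathfrak a\theta,\dot\theta\rangle=\mathbb E\langle\mathfrak a\xi,\nabla^2L\,\xi\rangle=\tfrac12\operatorname{tr}(\mathfrak aN)=\tfrac12\operatorname{tr}(aA^{-1}CA^{-\top}).$$

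## Appendix B. Convergence of the encoder

Let $s=\lambda_{\min}(S)$, so that $\|A^{-1}\|=s^{-1/2}$. Define
$$\mu=\lambda_{\min}(JJ^*)^{1/2},\qquad\beta=\sup_{|v|=|v'|=1}|d^2H[v,v']|,\qquad\kappa=1+(\mu s)^{-1}.$$
Constants implicit in $\lesssim$ depend only on $X$ and $k$. We write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$.

### B.1 A bound on the speed

**Lemma 6.** *Let $\dot\varphi_0$ be the orthogonal projection of $\dot\varphi$ onto $\ker J$. Everywhere on $\Gamma$,*
$$|\dot\varphi_0|\lesssim\beta\mu^{-3}s^{-3},\qquad|\dot\varphi|\lesssim\kappa^2\big(\mu^{-1}s^{-5/2}+\beta\mu^{-3}s^{-3}\big).$$

*Proof. Step 1: two trace identities.* Taking the trace of (2), and then its trace against $\nabla^2L$, gives
$$\mathbb E\,\mathcal D[(w,u)]=\tfrac12\operatorname{tr}N\lesssim s^{-1},$$
$$\|g_W\|_2^2+\|J^*g_H\|_2^2=\frac1{2n}\sum_i\mathcal D\big[(r_iz_i^\top(AA^\top)^{-1},0)\big]\lesssim s^{-2}.$$
Together with (A.2), these imply
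$$\|\Theta\|_2+\|u_0\|_2\lesssim s^{-1/2},\quad\|g_W\|_2\lesssim s^{-1},\quad\|g_H\|_2\lesssim\mu^{-1}s^{-1},\quad\|\gamma\|_2\lesssim\mu^{-1}s^{-3/2}.$$

*Step 2: the symmetry component.* The vector $v=(P^\top\alpha A,-J^+A^{-1}\alpha Z)$ is tangent, and $\xi-v=(\Theta A,J^+A^{-1}u_0)$. Since $\xi$ is normal, $|\xi|\le|\xi-v|$. Cancelling $|\Theta A|^2$ from the squares of both sides leaves
$$|\alpha A|^2+|\xi_\varphi|^2\le|J^+A^{-1}u_0|^2 .$$
Hence $\|\xi_\varphi\|_2\lesssim\mu^{-1}s^{-1}$ and $\|w\|_2\lesssim\kappa s^{-1/2}$.

*Step 3: the cancellation.* Because the encoder has no noise, the off-diagonal block of (2) reads
$$\mathbb E[\xi_W\otimes J^*g_H]=-\mathbb E[g_W\otimes\xi_\varphi].$$
Applying $(J^+)^*$ to the second factor gives
$$|\mathbb E[\xi_W\otimes g_H]|\le\mu^{-1}\|g_W\|_2\|\xi_\varphi\|_2\lesssim\mu^{-2}s^{-2}.$$
From $u=\mathcal D_{uu}^{-1}(\gamma-\mathcal D_{uw}w)$ we get $\xi_H=A^{-1}\mathcal D_{uu}^{-1}\gamma+\Lambda\xi_W$, for a deterministic linear map with $\|\Lambda\|\lesssim s^{-1}$. Therefore
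$$|\mathbb E[\xi_H\otimes g_H]|\lesssim s^{-1/2}\|\gamma\|_2\|g_H\|_2+s^{-1}\mu^{-2}s^{-2}\lesssim\mu^{-2}s^{-3}.$$

*Step 4: conclusion.* For a tangent vector $v$ with $v_W=Wa$, we have $|\xi_Wa|\le|w||v_W|$ and $|a|\le s^{-1/2}|v_W|$. Substituting the bounds above into (A.3) gives
$$|\langle v,\dot\theta\rangle|\lesssim\kappa^2s^{-3/2}|v_W|+\beta\mu^{-3}s^{-3}|v_\varphi| .$$
The choice $v=(0,\dot\varphi_0)$ proves the first claim. The choice $v=\dot\theta$ gives $|\dot W|\lesssim\kappa^2s^{-3/2}+\beta\mu^{-3}s^{-3}$. Finally,
$$\dot\varphi-\dot\varphi_0=-J^+(A^{-1}\dot AA^{-1}Z)$$
has norm $\lesssim(\mu s)^{-1}|\dot W|$, which proves the second claim. ∎

### B.2 An integrability estimate

Put $\tilde Q=Q+U(0)U(0)^\top$. By (5),
$$\tilde Q(0)=S(0),\qquad c_-S^{-1}\preceq\dot{\tilde Q}\preceq c_+S^{-1},\qquad0\prec\tilde Q\preceq S+\|U(0)\|^2I. \tag{B.1}$$

**Lemma 7.** *Along every slow trajectory,*
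$$\int_0^{\tau_{\max}}\frac{d\tau}{s\,(s+\|U(0)\|^2)^{3/2}}\le\frac{2k}{c_-\sqrt{s(0)}} .$$
*In particular, $s^{-5/2}$ and $s^{-3}$ are integrable over any set of times on which $s$ is bounded below.*

*Proof.* Let $e$ be a unit eigenvector of $S$ with eigenvalue $s$. By (B.1) and Jensen's inequality,
$$-\frac d{d\tau}\operatorname{tr}\tilde Q^{-1/2}\ge\frac{c_-}2\operatorname{tr}(\tilde Q^{-3/2}S^{-1})\ge\frac{c_-}{2s}(e^\top\tilde Qe)^{-3/2}\ge\frac{c_-}{2s(s+\|U(0)\|^2)^{3/2}} .$$
Integrating proves the claim. ∎

### B.3 Proof of Theorem 2

Suppose (a) fails. Then $\varphi(\tau)$ has a regular accumulation point $\varphi_\infty$ as $\tau\uparrow\tau_{\max}$. Take a closed ball of regular parameters centered there. On this ball, $\mu^{-1}$, $\beta$ and $A^{-1}=HZ^+$ are bounded, so $s$ is bounded below.

By Lemmas 6 and 7, the part of the path of $\varphi$ inside the ball has finite length. It cannot cross a fixed annulus around $\varphi_\infty$ infinitely often, so $\varphi(\tau)\to\varphi_\infty$.

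It follows that $U$ and $S^{-1}$ are bounded, and that $\|S-\tilde Q\|\le K$ for some constant $K$. By (B.1), $\dot{\tilde Q}$ is bounded. If $\tau_{\max}$ were finite, $\theta$ would stay in a compact subset of $\Gamma$, which is impossible. So $\tau_{\max}=\infty$.

Let $q_-$ and $q_+$ be the extreme eigenvalues of $\tilde Q$. They are locally Lipschitz. At almost every time, the derivative of each equals $e^\top\dot{\tilde Q}e$ for a corresponding unit eigenvector $e$. Since $e^\top S^{-1}e\ge(e^\top Se)^{-1}$, we have
$$\dot q_-\ge\frac{c_-}{q_-+K}.$$
Once $q_->K$, we have $S^{-1}\preceq(\tilde Q-KI)^{-1}$, and so
$$\dot q_+\le\frac{c_+}{q_+-K}.$$
Integrating these inequalities gives the bounds on $S$.

Lemma 6 now gives $|\dot\varphi|=O(\tau^{-5/4})$, and hence $|\varphi-\varphi_\infty|=O(\tau^{-1/4})$. Also $H(\varphi_\infty)=\lim A^{-1}Z=0$. Since $\|W\|=O(\tau^{1/4})$,
$$f_\tau(x)-W(\tau)h_{\varphi_\infty}(x)=O(1+|x|).$$
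The bounds on $R$ follow from $|Wh|^2=h^\top Sh$. Finally, $\nabla^2L[\delta\theta]=\mathcal D[(\delta WA^{-1},AJ\delta\varphi)]$ and $\mathcal D_{uu}\succ0$, so $\|\nabla^2L\|\asymp\sqrt\tau$. ∎

## Appendix C. Identically zero limits are exceptional

We prove Theorem 3 by comparing the contraction of volume under the slow flow with the codimension of the set of identically zero encoders.

### C.1 The vector field at infinity

Near a regular zero of $H$, choose coordinates $(H,\zeta)$ on $\mathbb R^p$. Then $(A,\zeta)$ are coordinates on the corresponding part of $\Gamma$. Write $A=\hat A/\epsilon$, with $\hat A$ near the compact set
$$\mathcal K=\{\hat A:\ \tfrac12\sqrt{2c_-}\,I\preceq\hat A^\top\hat A\preceq2\sqrt{2c_+}\,I\}.$$
In this appendix, "smooth" means smooth in $(\hat A,\zeta,\epsilon)$ up to and including $\epsilon=0$. Since $H=\epsilon\hat A^{-1}Z$, the maps $J$, $J^+$ and $d^2H$ are smooth.

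**Lemma 8.** *The slow flow has the form $\dot A=\epsilon^4A\hat a$, $\dot\zeta=\epsilon^5\hat z$, with $\hat a$ and $\hat z$ smooth. The function $\hat a|_{\epsilon=0}$ depends only on $\hat A$ and the data, and not on $\zeta$ or the encoder.*

*Proof.* Define
$$\mathcal T=\mathcal D_{wu}\mathcal D_{uu}^{-1},\qquad\mathcal S=\mathcal D_{ww}-\mathcal T\mathcal D_{uw}.$$
By (A.2), the Schur complement $\mathcal S$ is positive definite on $\{P\Theta=0\}$ and vanishes on its orthogonal complement. Thus $\gamma_w=\mathcal S\Theta+\mathcal T\gamma$. Put $\hat M=\hat A\hat A^\top$, and let $\mathcal G y=\hat A\,JJ^*(\hat A^\top y)$, a positive-definite operator.

By (2), $\Xi$ is the stationary covariance of the Ornstein–Uhlenbeck process with drift $-\nabla^2L\,\xi$ and noise covariance $N$. In our variables this process is
$$dw=\epsilon^2(-\gamma_w\,dt+d\mathbf B)\hat M^{-1},\qquad du=-\epsilon^{-2}\mathcal G\gamma\,dt,$$
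where $\mathbf B$ is a Brownian motion with the covariance of $r_iz_i^\top$. So $(\Theta,\gamma)$ satisfies a closed system
$$d\Theta=-\epsilon^2(F_{11}\Theta+F_{12}\gamma)\,dt+\epsilon^2d\mathbf B_1,$$
$$d\gamma=-(\epsilon^2F_{21}\Theta+\epsilon^{-2}F_{22}\gamma)\,dt+\epsilon^2d\mathbf B_2,$$
with smooth coefficients and smooth noise covariances $N_{ij}$. Here $F_{11}\Theta=(\mathcal S\Theta)\hat M^{-1}$ and $F_{22}=\mathcal D_{uu}\mathcal G+O(\epsilon^4)$. At $\epsilon=0$, each of these is a product of two positive-definite operators, so its spectrum is positive.

Write
$$\mathbb E[\Theta\otimes\Theta]=\epsilon^2Y_{11},\qquad\mathbb E[\gamma\otimes\Theta]=\epsilon^6Y_{21},\qquad\mathbb E[\gamma\otimes\gamma]=\epsilon^6Y_{22}.$$
After division by $\epsilon^4$, the stationarity equations become
$$\begin{aligned}F_{11}Y_{11}+Y_{11}F_{11}^*+\epsilon^4(F_{12}Y_{21}+Y_{21}^*F_{12}^*)&=N_{11},\\ F_{21}Y_{11}+F_{22}Y_{21}+\epsilon^4(Y_{21}F_{11}^*+Y_{22}F_{12}^*)&=N_{21},\\ F_{22}Y_{22}+Y_{22}F_{22}^*+\epsilon^4(F_{21}Y_{21}^*+Y_{21}F_{21}^*)&=N_{22}.\end{aligned}$$
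At $\epsilon=0$ this linear system is triangular and invertible. Hence the $Y_{ij}$ are smooth, and $Y_{11}|_{\epsilon=0}$ does not involve the encoder.

Next, $u_0=\mathcal D_{uu}^{-1}(\gamma-\mathcal D_{uw}\Theta)$. Normality of $\xi$ says that, for all $\alpha'$,
$$\langle\alpha\hat A,\alpha'\hat A\rangle=\epsilon^4\langle\mathcal G^{-1}(u_0-\alpha Z),\alpha'Z\rangle .$$
So $\alpha$ is $\epsilon^4$ times a smooth linear function of $(\Theta,\gamma)$. It follows that
$$\mathbb E[\xi_H\otimes g_H]=\mathbb E[\hat A^{-1}u\otimes\hat A^\top\gamma]=\epsilon^6\cdot\text{smooth},$$
$$\mathbb E[\xi_W^\top g_W]=\hat A^\top\mathbb E[w^\top\gamma_w]\hat A^{-\top}=\epsilon^2\cdot\text{smooth}.$$
The leading coefficient in the second line is determined by $\hat A$, $\mathcal S$ and $Y_{11}|_{\epsilon=0}$.

Write $\dot A=Aa_*$, so that $\dot\varphi=\dot\varphi_0-J^+(a_*H)$. Testing (A.3) against $\{0\}\times\ker J$ gives $\dot\varphi_0=\epsilon^6\cdot\text{smooth}$. Testing against $(Wa,-J^+(aH))$ gives, for all $a$,
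$$\epsilon^{-2}\langle\hat Aa,\hat Aa_*\rangle+\epsilon^2\langle J^+(a\hat A^{-1}Z),J^+(a_*\hat A^{-1}Z)\rangle=\langle a,\ \mathbb E[\xi_W^\top g_W]+\epsilon^6\cdot\text{smooth}\rangle .$$
Thus $a_*=\epsilon^4\hat a$, with $\hat a$ as claimed. Then $\dot\zeta=d\zeta[\dot\varphi]$ is $\epsilon^5$ times a smooth function. ∎

### C.2 A volume argument

Define the encoder-independent constants
$$\delta_0=1+\max_{\mathcal K}\big|\operatorname{div}_{\hat A}(\hat A\,\hat a|_{\epsilon=0})\big|,\qquad m_0=kn+k^2+\lfloor4\delta_0\rfloor+1 .$$

**Lemma 9.** *Let $\mathcal M\subset\{H=0\}$ be a smooth submanifold of $\mathbb R^p$ of codimension at least $m_0$. The initial points of type-(b) trajectories with $\varphi_\infty\in\mathcal M$ form a null subset of $\Gamma$.*

*Proof.* By a countable cover, we may replace $\mathcal M$ by a compact piece of its regular part that lies in one chart. In the coordinate $\zeta$, this piece has codimension $q\ge m_0-kn>k^2+4\delta_0$.

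For an integer $j$, let $E_j$ be the Borel set of initial points whose trajectories, for all $\tau\ge j$, lie in the chart and satisfy
$$\tau^{-1/4}A(\tau)\in\mathcal K,\qquad\operatorname{dist}(\zeta(\tau),\mathcal M)\le j\tau^{-1/4}.$$
By Theorem 2, each trajectory in question belongs to $E_j$ for all large $j$. Let $E_j(\tau)$ be the image of $E_j$ at time $\tau$.

Apply Lemma 8 with $\epsilon=\tau^{-1/4}$. For large $\tau$, the divergence of the slow field in the coordinates $(A,\zeta)$ has absolute value at most $\delta_0/\tau$ on $E_j(\tau)$. Liouville's formula and the two constraints above then give, for large $j$,
$$(\tau/j)^{-\delta_0}\operatorname{vol}E_j(j)\le\operatorname{vol}E_j(\tau)=O\big(\tau^{(k^2-q)/4}\big).$$
Letting $\tau\to\infty$ shows that $\operatorname{vol}E_j(j)=0$. The time-$j$ flow is a diffeomorphism onto its image, so $E_j$ is null. ∎

### C.3 Proof of Theorem 3

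Let $\mathcal Z=\{\varphi:h_\varphi\equiv0\}$. We show that $\mathcal Z$ has codimension at least the smallest hidden width. We use two standard facts about semianalytic sets (Bierstone and Milman, 1988). Such a set is a countable union of analytic submanifolds. Its dimension is at most the dimension of the base of a coordinate projection plus the largest fiber dimension.

First, suppose $\chi$ is continuous and nonconstant. Then the functions $\sigma(v\cdot\chi+b)$ span an infinite-dimensional space. Indeed, a finite-dimensional span is closed under pointwise limits. Differentiating at $v=0$ would then place every $\sigma^{(j)}(b)(v\cdot\chi)^j$ in it. But no $\sigma^{(j)}$ vanishes identically, and the powers of a nonconstant continuous function are linearly independent.

Consequently, requiring a neuron fed by $\chi$ to lie in a given finite-dimensional function space restricts its parameters $(v,b)$ to a proper analytic subset. Let $m_l$ be the width of layer $l$. We cover $\mathcal Z$ by finitely many semianalytic sets of two kinds.

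1. Some $\chi_l$ with $1\le l<D$ is constant, and $l$ is minimal. Given the earlier layers, each of the $m_l$ neurons lies in a proper analytic subset. The codimension is at least $m_l$.

2. The map $\chi_{D-1}$ is nonconstant, and a specified set of $r$ neurons is a basis for the span of the last hidden layer. Given the earlier layers and these neurons, each of the other $m_D-r$ neurons lies in a proper analytic subset. Given all hidden weights, $U\psi_\omega\equiv0$ imposes $kr$ independent linear conditions on $U$. The codimension is at least $m_D-r+kr\ge m_D$.

If all widths are at least $m_0$, Lemma 9 shows that $\varphi_\infty\notin\mathcal Z$ for almost every trajectory of type (b). Then $h_{\varphi_\infty}$ is a nonzero analytic function of $x$, so it is nonzero almost everywhere. ∎

## Appendix D. Standard initialization

To prove Theorem 4, we confine both phases of training to a small ball of regular parameters. This step follows the strategy of lazy-training arguments (Jacot et al., 2018; Chizat et al., 2019), with Lemmas 6 and 7 controlling the infinite slow-time horizon.

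Fix $\delta>0$. Below, $c$ and $K$ denote positive constants that may depend on $\delta$, the data, $\sigma$ and $D$, but not on $m$.

### D.1 Bounds near initialization

By the law of large numbers and induction on the layers, $\Psi^\top\Psi/m$ converges in probability to the usual Gaussian-process Gram matrix. We check that this limit is positive definite.

In the first layer, suppose $\sum_ia_i\sigma(v\cdot x_i+b)\equiv0$. Differentiating at $v=0$ gives $\sum_ia_i(v\cdot x_i)^j=0$ for all $j$ and $v$. Choosing $v$ to separate the points gives $a=0$, by the Vandermonde determinant. In each later layer, the limiting preactivation is a nondegenerate Gaussian vector $y\in\mathbb R^n$, and $\sum_ia_i\sigma(y_i)\equiv0$ again forces $a=0$.

Standard Gaussian estimates now show that, for large $m$ and with probability at least $1-\delta$, the initialization satisfies
$$cI\preceq S_{\rm in}\preceq KI,\qquad|H_{\rm in}|\le K,\qquad\Psi^\top\Psi\succeq cmI,$$
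$$\|U\|\le K,\qquad\|V_l\|\le K\ \ (l\ge2),\qquad|V_1|\le K\sqrt m,\qquad|b_l|\le K\sqrt m .$$
Within unit distance of $\varphi_{\rm in}$, induction on $l$ gives
$$|\chi_l(x_i)|\le K\sqrt m,\qquad\|d\chi_l(x_i)\|\le K\sqrt m,\qquad\|d^2\chi_l(x_i)\|\le Km .$$
The last bound uses $|a\odot a'|\le|a||a'|$ for the entrywise product. Variations of $U$ alone show that $\mu$ is at least the least singular value of the current feature matrix.

There is therefore a radius $\rho>0$, independent of $m$, such that on the closed ball $\mathcal B$ of radius $\rho$ about $\varphi_{\rm in}$,
$$c\sqrt m\le\mu\le\|J\|\le K\sqrt m,\qquad\beta\le Km,\qquad\|UU^\top-U_{\rm in}U_{\rm in}^\top\|\le\tfrac12\lambda_{\min}(S_{\rm in}). \tag{D.1}$$

### D.2 The gradient-flow phase

Follow gradient flow while $\varphi\in\mathcal B$. It conserves $Q$, so (D.1) gives $cI\preceq S\preceq KI$. The loss decreases, so $H$ is bounded. Thus $(W,H)$ stays in a compact set that does not depend on $m$.

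Apply the Łojasiewicz gradient inequality to the polynomial $\mathcal L$ near each of its finitely many critical values. On this compact set, it gives $|\nabla\mathcal L|\ge\varrho(\mathcal L)$ for a function $\varrho$ such that $1/\varrho$ is integrable over the relevant range. For large $m$ we have $\mu\ge1$, and so $|\nabla L|\ge|\nabla\mathcal L|$. Hence
$$\int|\dot\theta|\,dt\le\int\frac{dL}{\varrho(L)}\le K .$$

We can improve this bound for the encoder. Put $\Delta=H-W^+X$ and $e=|W\Delta|$. Then $\dot\varphi=-n^{-1}J^*(S\Delta)$, and
$$\tfrac12\tfrac d{dt}e^2\le-n^{-1}|J^*(S\Delta)|^2+Ke|\dot W|\le-cm\,e^2+Ke|\dot W| .$$
Integration gives $\int e\,dt\le K/m$. Therefore $\int|\dot\varphi|\,dt\le K/\sqrt m$. For large $m$, the flow never leaves $\mathcal B$, and it converges to a critical point with regular $\varphi$ and $\operatorname{rank}W=k$.

At this point $H=W^+X$, and $\nabla_W\mathcal L=0$ says that the range of $W$ is invariant under $\Sigma$. Formula (A.1) holds for any invariant subspace. If the range is not the principal subspace, it contains an eigenvector with eigenvalue at most $\lambda_{k+1}$, and its orthogonal complement contains one with eigenvalue at least $\lambda_k$. Let $\Theta$ rotate the former towards the latter, and take $u_0=\Theta^\top X_\perp$. Then (A.1) is negative. Since $J$ is onto, the point is a strict saddle of $L$.

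The initial conditions from which a smooth gradient flow converges to a strict saddle form a null set, by the center-stable manifold theorem (see Bah et al., 2022). So the limit almost surely lies in $\Gamma$.

### D.3 The slow phase

While $\varphi\in\mathcal B$, equation (5) gives $Q\succeq Q_{\rm in}$. By (D.1), $s\ge c$, and hence $\kappa\le2$ for large $m$. Lemmas 6 and 7 give
$$\int|\dot\varphi|\,d\tau\le K\big(m^{-1/2}+m\cdot m^{-3/2}\big)\le Km^{-1/2}.$$
For large $m$, the trajectory therefore never leaves $\mathcal B$, and it cannot degenerate. For $m\ge m_0$, it almost surely collapses by Theorem 3.

Since $\delta$ was arbitrary, this proves the first assertion of Theorem 4. The second follows from (4) and the continuity of $L$ and $R$. ∎

### D.4 One hidden layer

For $D=1$, we have the stronger bounds $\|\partial_\omega\psi_\omega(x)\|\le K(1+|x|)$ and $\beta\le K$. In both phases, write $\dot\varphi=J^*y+\dot\varphi_0$, where $\dot\varphi_0=0$ during gradient flow. The estimates above give
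$$\int|y|\le K/m,\qquad\int|\dot\varphi_0|\le Km^{-3/2}.$$
The $U$-component of $J^*y$ is $y\Psi(\omega)^\top$, and the current feature matrix $\Psi(\omega)$ stays within $Km^{-1/2}$ of $\Psi$. Hence
$$(U-U_{\rm in})(I-\Psi\Psi^+)=O(m^{-3/2}),\qquad U\Psi=H+O(m^{-1/2}).$$
We also have
$$|\psi(x)|\le K\sqrt m(1+|x|),\qquad|\Psi^+\psi(x)|\le K(1+|x|),$$
$$h_\varphi(x)=U\psi(x)+O\big(m^{-1/2}(1+|x|)\big).$$
Splitting $\psi(x)$ along the range of $\Psi$ and using $WH=P^\top Z$ proves (6).

Given the initial features, $U_{\rm in}(I-\Psi\Psi^+)\psi(x)$ is a centered Gaussian vector with covariance $m^{-1}|(I-\Psi\Psi^+)\psi(x)|^2I_k$. The scalar factor converges to $v(x)$. For $x$ outside the training set, $v(x)>0$ by the argument of App. D.1 applied to $n+1$ points.

## Appendix E. Encoders with a skip connection

We prove Theorem 5. Here $U=(U_1,U_2)$. Variations of $U_1$ show that $\mu$ is at least the least singular value of $X$. So every $\varphi$ is regular and every code matrix is attainable, which means that $\Gamma$ contains all global minima. The bounds on $\sigma$ give $\|\Psi(\omega)\|\le K$ and $\beta\le K(1+|\varphi|)$.

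Along any slow trajectory, $H=A^{-1}Z$ and (5) imply
$$n\lambda_kS^{-1}\preceq HH^\top\preceq K^2UU^\top\preceq K^2\big(S+\|U(0)\|^2I\big).$$
Evaluating on a bottom eigenvector of $S$ shows that $s$ is bounded below. Lemma 6 then gives
$$|\dot\varphi|\le K'(1+|\varphi|)\,s^{-5/2}$$
for a constant $K'$ depending on the trajectory. By Lemma 7 and Grönwall's inequality, $\varphi$ is bounded. The trajectory is therefore of type (b).

Finally, no $L_i$ depends on the block $U_1^\perp=U_1(I-XX^+)$. This block is constant in time, and the other coordinates evolve independently of it. Thus
$$h_{\varphi_\infty}(x)=U_1^\perp x+\big(\text{a function of }x\text{ that does not depend on }U_1^\perp\big).$$
For each $x$ outside the range of $X$, this expression vanishes only for a null set of values of $U_1^\perp$. Since $n<d$, almost every $x$ lies outside that range. By Fubini's theorem, almost every trajectory collapses. ∎
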